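# Computational limits of regularized principal components of heritability

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized principal component of heritability (PCH) of Fang, Feng and Yuan (Comput Stat 29:455–465, 2014) is consistent when the true PCH involves $s=o(\sqrt{n/\log d})$ of the $d$ phenotypes measured on $n$ families. It maximizes a nonconvex criterion, and no eigengap is assumed. We ask when that criterion can be approximately maximized in polynomial time. Under a worst-case hypothesis on finding cliques, implied by the randomized exponential time hypothesis, the sharp condition is $s=o((n/\log d)^{1/4})$. Under the same hypothesis, an efficient procedure may need order $s^2$ phenotypes to retain any fixed fraction of the heritability. When the family effect has rank $r$, we give an efficient method that also works for $s=o(\sqrt{n/(r\log d)})$. For $r=s^\alpha$ with rational $0<\alpha\le2$, this is conditionally optimal up to a factor $\sqrt{\log d}$, provided nearly singular covariance matrices are allowed.

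**Keywords** Computational lower bound · Family study · High dimensional data · Principal components · Semidefinite programming · Sparsity

## 1 Introduction

A family study that records thousands of phenotypes calls for a summary that is both highly heritable and short enough to interpret. The principal component of heritability (PCH; Ott and Rabinowitz 1999) addresses the first goal, and its sparse versions address both.

Suppose the $d$ phenotypes of subject $j$ in family $i$ follow

$$Y_{ij}=\mu+A_i+E_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,$$

where the family and subject effects are independent, with covariance matrices $\Sigma_A$ and $\Sigma_E$. Put $\Sigma_T=\Sigma_A+\Sigma_E$. The combination $\beta^{\mathsf T}Y_{ij}$ has heritability $h(\beta)=\beta^{\mathsf T}\Sigma_A\beta/\beta^{\mathsf T}\Sigma_T\beta$. A PCH is a unit vector $\beta_0$ attaining the maximum $h_{\max}$ of $h$. We write $s$ for its number of nonzero entries.

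Let $\widehat\Sigma_T$ be the sample covariance matrix of all subjects, and let $\widehat\Sigma_A$ be $\widehat\Sigma_T$ minus the pooled within-family covariance matrix. Fang et al. (2014) estimate the PCH by the maximizer $\widehat\beta(\lambda)$ of

$$h_{n,\lambda}(\beta)=\frac{\beta^{\mathsf T}\widehat\Sigma_A\beta}{\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda\|\beta\|_1^2}.$$

Their Theorem 1 states that $h(\widehat\beta(\lambda))$ and $h_{n,\lambda}(\widehat\beta(\lambda))$ are both $h_{\max}+o_p(1)$ whenever

$$\sqrt{\log d/n}\ll\lambda\ll1/s.\tag{1}$$

The theorem concerns the global maximizer, whereas their implementation uses coordinate descent. It is natural to ask whether the theorem can be improved to cover an estimator computed in polynomial time.

Earlier work suggests that it can. With an eigengap and suitable conditioning, sparse generalized eigenvectors can be estimated efficiently up to $s$ of order $\sqrt{n/\log d}$ (Tan et al. 2018; see also Kumar et al. 2026). The familiar planted clique barriers begin near $s=\sqrt n$, outside the range (1) (Berthet and Rigollet 2013; Wang et al. 2016; Gao et al. 2017). Worst-case lower bounds for sparse principal components (Chan et al. 2015) do not require the leading eigenvector to be sparse, so they do not apply here.

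We show that there is a barrier well inside (1). The criterion can be approximately maximized in polynomial time when $\lambda s^2\to0$. Under a standard complexity hypothesis, no fixed fraction of its maximum can be guaranteed when $\lambda s^2\to\infty$. If $\Sigma_A$ has rank $r\le s^2$, the first condition improves to $\lambda s\sqrt r\to0$. We also prove a nearly matching lower bound for $r$ a power of $s$, using nearly singular $\Sigma_T$.

The closest lower bounds concern sparse vectors in or near a subspace. Hardness is known for approximating the restricted isometry order within some constant factor (Weed 2018), and for the sparsest vector and the $\ell_1/\ell_2$ distortion within almost polynomial factors (Bhattiprolu et al. 2025; Bhattiprolu 2026). Our problem requires the full gap between $s$ and a constant multiple of $s^2$, in a form that tolerates noise. The scale $s\sqrt r$ also occurs for a vector planted in a random subspace, where the lower bounds cover low-degree methods (Mao and Wein 2021).

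Section 2 states the lower bound and the efficient method. Section 3 constructs the hard examples, and Sect. 4 discusses their scope. Proofs are in the Appendix.

## 2 Limits of the regularized PCH

### 2.1 Theoretical properties

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

**Condition A** The matrix $\Sigma_T$ is positive definite with diagonal entries at most $V$, and $\beta_0^{\mathsf T}\Sigma_T\beta_0\ge\delta$, for fixed $V,\delta>0$. Moreover,

$$\Delta:=\max\{\|\widehat\Sigma_A-\Sigma_A\|_\infty,\ \|\widehat\Sigma_T-\Sigma_T\|_\infty\}=O_p(\sqrt{\log d/n}).$$

By Bernstein's inequality, the last requirement holds for Gaussian sib pairs ($m_i\equiv2$) with bounded variances and $\log d\le n$. Define

$$h_\lambda(\beta)=\frac{\beta^{\mathsf T}\Sigma_A\beta}{\beta^{\mathsf T}\Sigma_T\beta+\lambda\|\beta\|_1^2}.$$

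The numerators of $h_{n,\lambda}$ and $h_\lambda$ differ by at most $\Delta\|\beta\|_1^2$, and so do their denominators. As $0\le h_\lambda\le1$,

$$\sup_{\beta\ne0}|h_{n,\lambda}(\beta)-h_\lambda(\beta)|\le2\Delta/\lambda.\tag{2}$$

Also $h_\lambda\le h$ and $h_\lambda(\beta_0)\ge h_{\max}/(1+\lambda s/\delta)$. Thus the theorem of Fang et al. holds under Condition A. Their appendix makes the stronger assumption $\Sigma_T\succeq\delta I$.

Our lower bound rests on the following assumption.

**Hypothesis C** There is no constant $c$ such that, for every fixed $\kappa$, some randomized algorithm decides whether a graph on $p$ vertices has a clique of size $\kappa$ in time $O(p^c)$, with error probability at most $1/3$.

This is a randomized form of the conjecture FPT $\ne$ W[1] in which the algorithm may depend on $\kappa$. It follows from the randomized exponential time hypothesis by the usual reduction (Chen et al. 2006).

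A *procedure* is a randomized polynomial time algorithm that receives $s$ and the data, rounded to polynomially many bits, and returns a vector $\widetilde\beta\ne0$. Any tuning is part of the procedure. A *sample size rule* is an integer function $n(s,d)\ge s$ whose value and computing time are bounded by a polynomial in $d$.

**Theorem 1** *Assume Hypothesis C. Fix a procedure, a sample size rule, $\varepsilon\in(0,1/2)$, and one of the following types of model:*

*(a) $\Sigma_T\succeq I$, with $\Lambda=s^2$;*

*(b) $\operatorname{rank}\Sigma_A\le r=s^\alpha$ for a fixed rational $\alpha\in(0,2]$, with $\Lambda=s\sqrt{r/\log d}$.*

*Then there are a constant $K$ and a sequence of Gaussian sib pair models of that type with the following properties. They satisfy Condition A with $V=3$ and $\delta=1/2$, the PCH is unique up to sign, $h_{\max}\ge1-\varepsilon$, $s\to\infty$ and $d\le s^K$. With probability tending to one,*

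*(i) $h_\lambda(\widetilde\beta)\le\varepsilon$ for every $\lambda\ge K/\Lambda$;*

*(ii) $h(\widetilde\beta)\le\varepsilon$ unless $\widetilde\beta$ has more than $\Lambda/K$ nonzero entries.*

The constant $K$ and the models depend on the choices fixed in the theorem, including the procedure. In case (a), $s$ phenotypes carry heritability close to one, yet the procedure gets almost none from $o(s^2)$ phenotypes. Since the sample size rule is arbitrary, polynomially many additional families do not help.

### 2.2 Computation

We now give a method that matches Theorem 1, up to a factor $\sqrt{\log d}$ in case (b). It starts from a semidefinite relaxation in the manner of d'Aspremont et al. (2007) and rounds the solution in two ways.

*Procedure for approximating $\widehat\beta(\lambda)$*

*Step* 1. Among matrices $X\succeq0$ with $\langle\widehat\Sigma_T,X\rangle+\lambda\|X\|_1\le1$, find one that maximizes $\langle\widehat\Sigma_A,X\rangle$ to within $\lambda/d$. If $X=0$, return any coordinate vector.

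*Step* 2. For the columns $x_1,\dots,x_d$ of $X$, put $\omega_j=(x_j^{\mathsf T}\widehat\Sigma_Tx_j+\lambda\|x_j\|_1^2)^{1/2}$ and $\sigma=\sum_j\omega_j$.

*Step* 3. Among vectors supported on $\{j:\omega_j>0\}$, let $x_0$ maximize

$$\frac{\beta^{\mathsf T}\widehat\Sigma_A\beta}{\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda\sigma\sum_j\beta_j^2/\omega_j}.$$

*Step* 4. Return the nonzero vector $\check\beta$ among $x_0,\dots,x_d$ with the largest $h_{n,\lambda}$.

Step 1 is a semidefinite program and Step 3 is a generalized eigenvalue problem, so the method runs in polynomial time. It needs neither $s$ nor the rank of $\Sigma_A$.

**Theorem 2** *Assume Condition A, $\operatorname{rank}\Sigma_A\le r$ with $r\ge1$, and*

$$\sqrt{\log d/n}\ll\lambda\ll\frac1{s\min(s,\sqrt r)}.$$

*Then $h(\check\beta)$ and $h_{n,\lambda}(\check\beta)$ are both $h_{\max}+o_p(1)$. In addition, randomly sampling the coordinates of $\check\beta$ gives a vector with at most $\lceil1/\lambda\rceil$ nonzero entries and heritability $h_{\max}+o_p(1)$.*

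The loss from $s$ to $s^2$ is analogous to that of linear programs for sparse vectors in a subspace (Demanet and Hand 2014). Step 3 uses the weighted ridge form of the squared $\ell_1$ norm (Grandvalet 1998). The bound $s\sqrt r$ comes from combining the two roundings. The columns lose at most order $\lambda s^2/\sigma^2$, and the ridge step loses at most order $\lambda r\sigma^2$.

### 2.3 Tuning

The two theorems show which part of the window (1) can be used efficiently.

**Corollary 1** *Assume Hypothesis C. In Theorem 1, take a sample size rule with $s^2\log d=o(n)$, and with $n=O(s^4\log d)$ in case (a) or $n=O(s^2r)$ in case (b). Along the resulting models, every $\lambda$ satisfying (1) gives*

$$h_{n,\lambda}(\widehat\beta(\lambda))\ge1-\varepsilon-o_p(1),\qquad h_{n,\lambda}(\widetilde\beta)\le\varepsilon+o_p(1).$$

Indeed, (1) then forces $\lambda\Lambda\to\infty$, so the claim follows from Theorem 1 and (2). Table 1 summarizes the results. All three simulation settings of Fang et al. (2014) have $\Sigma_A$ of rank one, and so belong to its first row.

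**Table 1** Approximate maximization of $h_{n,\lambda}$ in polynomial time, with $\lambda$ in (1)

| Rank of $\Sigma_A$ | Possible for some $\lambda$ | Hard for every $\lambda$, under Hypothesis C |
|---|---|---|
| Bounded | $s\ll\sqrt{n/\log d}$ | Does not occur |
| $r=s^\alpha$ | $s\ll\sqrt{n/(r\log d)}$ | $s\gtrsim\sqrt{n/r}$, allowing nearly singular $\Sigma_T$ |
| Unrestricted | $s\ll(n/\log d)^{1/4}$ | $s\gtrsim(n/\log d)^{1/4}$ |

## 3 Hard examples

### 3.1 A matrix built from a graph

Fix $\kappa\ge3$. Consider a graph with at least one edge on $p$ vertices, where $p$ is sufficiently large in terms of $\kappa$.

Put $D=9\kappa$ and $\nu=\binom{D+3}3$, and choose a prime $q$ with $p^{1/\nu}\le q\le4p^{1/\nu}$. Let $\mathcal F$ be the set of symmetric polynomials in $t_1,t_2,t_3$ over $\mathbb F_q$ with degree at most $D$ in each variable. Then $|\mathcal F|=q^\nu\ge p$, and we identify the vertices with distinct members of $\mathcal F$.

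Call the elements of $\mathbb F_q$ *sites*, and fix an order on them. Assign to each site $u$ a two-element set $I_u\subset\{1,\dots,\kappa\}$, using each such set at least $\lfloor q/\binom\kappa2\rfloor$ times. Define

$$\pi_{ul}(t)=\begin{cases}0,&l\in I_u,\\(t-u)^3,&l\notin I_u.\end{cases}$$

A *view at $u$* consists of the site $u$ and a tuple

$$f=\big(F_l\bmod\pi_{ul}(t_1)\big)_{l\le\kappa},$$

where $F_1,\dots,F_\kappa\in\mathcal F$ and the two polynomials indexed by $I_u$ are adjacent vertices. A view thus records one edge of a proposed clique in full, and a small part of each other vertex.

A residue modulo $(t_1-u)^3$ is given by three symmetric polynomials in $t_2,t_3$. It therefore takes at most $q^{3\binom{D+2}2}=|\mathcal F|^{9/(D+3)}$ values. Hence the total number $d_0$ of views satisfies

$$q\le d_0\le qp^2|\mathcal F|\le p^4.$$

For sites $u<v$, a view at either site carries the *label*

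$$\Big(u,\ v,\ \big(F_l\bmod(\pi_{ul}(t_1),\pi_{vl}(t_2))\big)_{l\le\kappa}\Big).$$

Because the $F_l$ are symmetric, this label depends only on the view. Each view carries $q-1$ labels, one for each other site.

Let $B$ have a column for each view and a row for each label that occurs. Its entry is zero unless the view carries the label. In that case the entry is $(q-1)^{-1/2}$ if the view is at the smaller of the label's two sites, and $-(q-1)^{-1/2}$ otherwise. The columns have unit length, and $B$ can be built in time $O(p^c)$ with $c$ independent of $\kappa$.

**Proposition 1** *If the graph has a clique of size $\kappa$, then some $q$ columns of $B$ sum to zero. If it has none, then*

$$\|x\|\le C_\kappa\big(\|Bx\|+\|x\|_1/q\big)\qquad\text{for all }x\in\mathbb R^{d_0},\tag{3}$$

*where $C_\kappa$ depends only on $\kappa$.*

There is no logarithmic factor in (3). This is what makes the last row of Table 1 sharp.

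### 3.2 Family data

We may take $\varepsilon$ rational. In case (a), let $H=I_{d_0}$. In case (b), let $H$ have $r_0=\lceil C_0q^2\log d_0\rceil$ rows, $d_0$ columns and independent, equally likely entries $\pm r_0^{-1/2}$. Call $H$ *good* if

$$\tfrac12\|x\|^2\le\|Hx\|^2\le\tfrac32\|x\|^2$$

for every $x$ with at most $q^2$ nonzero entries. For a suitable absolute constant $C_0$, this has probability at least $0.99$ (Baraniuk et al. 2008).

We attach $R$ phenotypes to each view, with $R$ chosen in Sect. 5.2. Put $d=d_0R$, $s=qR$ and $n=n(s,d)$. With $\Pi=\mathbf 1_R\mathbf 1_R^{\mathsf T}/R$, set

$$\begin{aligned}\Sigma_A&=(1-\varepsilon)H^{\mathsf T}H\otimes\Pi,\\ \Sigma_E&=(\varepsilon H^{\mathsf T}H+RB^{\mathsf T}B)\otimes\Pi+I_{d_0}\otimes(I_R-\Pi)+n^{-2}I_d.\end{aligned}\tag{4}$$

All phenotypes have variance between 2 and 3. In case (a), $\Sigma_T\succeq I$. In case (b), $\Sigma_A$ has rank at most $r_0$. The models in Theorem 1 are statistically negligible perturbations of (4), for graphs that contain a clique of size $\kappa$.

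## 4 Discussion

The difficulty identified here lies in finding a short heritable combination. The number $h_{\max}$ remains easy to estimate, since by (11) below the value of Step 1 is consistent throughout (1). Theorem 1 also does not limit the heritability of a dense output.

The eigengap in the hard examples tends to zero, and the largest eigenvalue of $\Sigma_T$ is not bounded. The theorem of Fang et al. (2014) permits both features. Any efficient version of it over the whole window (1) must therefore add an assumption, if Hypothesis C holds. Theorem 2 shows that a bounded number of family factors is enough.

Two questions remain open for intermediate ranks. One is whether the factor $\sqrt{\log d}$ can be removed. The other is whether case (b) of Theorem 1 holds with $\Sigma_T\succeq\delta I$.

## 5 Appendix

### 5.1 Proof of Proposition 1

A clique $F_1,\dots,F_\kappa$ gives one view at each site. Any two of these views carry the same label for their pair of sites, with opposite signs in $B$. Their columns therefore sum to zero.

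The second assertion needs two lemmas. Call two views *compatible* if they are equal, or if they are at different sites and share a label. The first lemma adapts the near-transitivity argument of Raz and Safra (1997).

**Lemma 1** *If $f$ and $g$ are incompatible, then at most $D$ sites contain a view compatible with both.*

*Proof* Let $f,g$ be at $u,v$, with representatives $(F_l)$ and $(G_l)$. Let $\mathcal I$ be the ideal $(\pi_{ul}(t_1),\pi_{vl}(t_2))$ if $u\ne v$, and $(\pi_{ul}(t_1))$ if $u=v$. By incompatibility we can choose $l$ so that $F_l-G_l\notin\mathcal I$.

A view compatible with both must be at a site $w\notin\{u,v\}$. By symmetry of the polynomials, its $l$th representative is congruent to both $F_l$ and $G_l$ modulo $\mathcal I+(t_3-w)$. Thus $w$ is a root of $F_l-G_l\bmod\mathcal I$. This is a nonzero polynomial in $t_3$ of degree at most $D$, with coefficients in a vector space over $\mathbb F_q$, so it has at most $D$ roots. ∎

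The second lemma adapts the polynomial method that Kalev and Ta-Shma (2022) used for multiplicity codes.

**Lemma 2** *Let $\mathcal T$ be a set of at most $L$ views at $u$, where $1\le L\le4q^2$. Every view $f$ at $u$ can be assigned a set $\mathcal E(f)$ of at most $5DL^{1/3}$ sites with the following property. If distinct views $f,g$ at $u$ have the same label for $\{u,v\}$, and a member of $\mathcal T$ carries that label, then $v\in\mathcal E(f)\cup\mathcal E(g)$.*

*Proof* Regard a view at $u$ as a polynomial in $t=t_2$ of degree at most $D$. Its coefficients lie in a finite dimensional space over $\mathbb F_q$, which we identify linearly with an extension field $\mathbb K$. Views with the same label for $\{u,v\}$ are congruent modulo $(t-v)^3$.

For $Q\in\mathbb K[t,Z_0,Z_1,Z_2]$ write $Q[f]=Q(t,f,f',f'')$. Put $e=\lfloor(12L)^{1/3}\rfloor$, so that $e<q$ once $q>48$. Consider those $Q$ with degree at most $eD$ in $t$ and total degree at most $e$ in $Z_0,Z_1,Z_2$. They satisfy $\deg Q[f]\le2eD$ and form a space of dimension

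$$(eD+1)\binom{e+3}3>L(2eD+1).$$

Hence this space contains a nonzero $Q_0$ with $Q_0[f]=0$ for all $f\in\mathcal T$.

Obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the variable $Z_j$ of largest index that occurs in it. Since $e<q$, these polynomials are nonzero, and the sequence ends with a polynomial in $t$ alone. Let $i(f)$ be the first index with $Q_i[f]\ne0$. Define $\mathcal E(f)$ as the set of roots of $Q_{i(f)}[f]$ in $\mathbb F_q$. Its size is at most $2eD\le5DL^{1/3}$.

Suppose $f,g,v$ violate the conclusion. Then $Q_i[f](v)=Q_i[g](v)$ for all $i$. Both $i(f)$ and $i(g)$ equal the first index $i$ at which this common value is nonzero. We have $i\ge1$, because a member of $\mathcal T$ carries the same label.

Let $g-f$ vanish at $v$ to order exactly $b$, so $3\le b\le D<q$. Let $Z_j$ be the variable of largest index in $Q_{i-1}$. Taylor expansion gives

$$0=Q_{i-1}[g]-Q_{i-1}[f]\equiv Q_i[f]\,(g-f)^{(j)}\pmod{(t-v)^{b-j+1}}.$$

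Here lower derivatives of $g-f$ vanish to order at least $b-j+1$, and nonlinear terms vanish to order at least $2(b-j)\ge b-j+1$. But the right side vanishes to order exactly $b-j$, a contradiction. ∎

Now suppose the graph has no clique of size $\kappa$. Fix a unit vector $x$, and put

$$k=q-1,\qquad z_f=|x_f|,\qquad\theta=\|Bx\|+\|x\|_1/k.$$

It suffices to bound $\theta$ below by a positive function of $\kappa$.

*Step 1: a graph of compatible views.* For a label $\rho$, let $a_\rho$ be the largest $z_f$ among the views that carry it. Call $\rho$ *heavy* if $a_\rho>1/q$. A heavy label has level $i\ge1$ if $2^{-i}<a_\rho\le2^{1-i}$, and then $4^i<4q^2$.

Fix a site $u$ and such a level $i$. Fewer than $4^i$ views have $z_f>2^{-i}$. Put those that are at $u$ into $\mathcal T$. For each of the others, add one view at $u$ that shares a label with it, if there is one. Every level $i$ label carried by a view at $u$ is now carried by a member of $\mathcal T$.

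Apply Lemma 2 with $L=4^i$. If a view $f$ at $u$ carries a level $i$ label for $\{u,v\}$, call this incidence *exceptional* when $v\in\mathcal E(f)$, and *regular* otherwise. Do this for all sites and levels. Each label is then regular for at most one view at each of its two sites. Moreover, for every $f$,

$$\sum_{\rho\text{ exceptional for }f}a_\rho\le\sum_{i\ge1}5D\,4^{i/3}\,2^{1-i}\le40D.\tag{5}$$

Join two distinct views if some label is regular for both, and let $P$ be $1/k$ times the adjacency matrix. Neighbors are compatible, and a view has at most one neighbor at each other site. In particular $\|P\|\le1$.

*Step 2: if $\theta$ is small, then $Pz$ is close to $z$.* Let $B_1$ and $B_2$ retain the regular and the exceptional entries of $B$, respectively. The vector $y=B_1x$ is supported on heavy labels, with $\|y\|^2\le2$ and $|y_\rho|\le2a_\rho/\sqrt k$. By (5),

$$\|y\|^2=y^{\mathsf T}Bx-y^{\mathsf T}B_2x\le\sqrt2\,\|Bx\|+80D\|x\|_1/k.$$

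Let $c_f$ count the labels that are regular for $f$. Every other label of $f$ is exceptional or has $a_\rho\le1/q$, so $(k-c_f)z_f\le40D+1$. Since $B_1^{\mathsf T}B_1=\operatorname{diag}(c_f/k)-P$,

$$\|y\|^2\ge1-(40D+1)\|x\|_1/k-z^{\mathsf T}Pz.$$

Together these bounds give $1-z^{\mathsf T}Pz\le121D\theta$. As $0\preceq I-P\preceq2I$,

$$\|z-Pz\|^2\le242D\theta.\tag{6}$$

*Step 3: counting walks.* Call a walk $f_0,\dots,f_\ell$ in the graph of Step 1 *coherent* if its views are pairwise compatible. Let $W_\ell(f,g)$ be $k^{-\ell}$ times the number of coherent walks of length $\ell$ from $f$ to $g$. These matrices are symmetric and nonnegative, with row sums at most one. Also $W_0=I$ and $W_1=P$.

For $\ell\ge2$, the matrix $k^\ell(PW_{\ell-1}-W_\ell)$ counts walks in which $f_1,\dots,f_\ell$ is coherent but $f_0$ is incompatible with some $f_i$, $i\ge2$. Given the endpoints, there are at most $k^{\ell-2}$ choices of the remaining views other than $f_1$. The view $f_1$ must then be a neighbor of $f_0$ that is compatible with the first such $f_i$. By Lemma 1 there are at most $D$ choices for it.

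Thus the entries of $PW_{\ell-1}-W_\ell$ lie in $[0,D/k^2]$. For every $\ell\ge1$ it follows that

$$z^{\mathsf T}W_\ell z\ge z^{\mathsf T}W_{\ell-1}z-\|z-Pz\|-D\theta^2.\tag{7}$$

Compatible views at $u$ and $v$ have the same $F_l$ whenever $l\in I_u\cap I_v$. A coherent walk along which $I_u$ takes all $\tau=\binom\kappa2$ values would therefore yield a clique of size $\kappa$. So every coherent walk misses a value.

A walk from a given view is determined by its sequence of sites. Choose this sequence at random, each site uniformly among the $k$ sites other than the preceding one. For $q\ge4\tau$, each step hits a given value of $I_u$ with conditional probability at least $1/(2\tau)$. With $\ell=\kappa^4\ge4\tau^2$, the row sums of $W_\ell$ are therefore at most $\tau e^{-2\tau}\le1/2$, and so $z^{\mathsf T}W_\ell z\le1/2$. Summing (7) and using (6),

$$\tfrac12\le\kappa^4\big(\sqrt{242D\theta}+D\theta^2\big).$$

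This proves (3). ∎

### 5.2 Proof of Theorem 1

*Choice of parameters.* Let $H$ be good. Sort the entries of a vector $x$ by decreasing magnitude and split them into blocks of size $q^2$. The Euclidean norms of all blocks after the first sum to at most $\|x\|_1/q$. Hence

$$\|Hx\|\le3(\|x\|+\|x\|_1/q),\qquad\|x\|\le3(\|Hx\|+\|x\|_1/q).\tag{8}$$

If there is no clique of size $\kappa$, then (3) and (8) give a constant $C'_\kappa\ge1$ with

$$\|Hx\|^2\le C'_\kappa\big(\|Bx\|^2+\|x\|_1^2/q^2\big).\tag{9}$$

Put $K_0=\lceil8C'_\kappa/\varepsilon\rceil$. In case (a), take $R=K_0$. In case (b), take the least $R$ with $(qR)^\alpha\ge r_0+1$. In that case $R\to\infty$ as $p\to\infty$, because $r_0/q^2\to\infty$ and $\alpha\le2$. So eventually $R\ge K_0$ and $r_0+1\le r\le2r_0$.

In both cases $\Lambda=O(sq)$ and $\log d=O(\log s)$, with constants depending on $\kappa$. Set $\lambda_0=K_0/(sq)$.

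For $\beta\in\mathbb R^d$, let $x_f$ be $R^{-1/2}$ times the sum of the $R$ entries attached to the view $f$. Then $\|x\|\le\|\beta\|$ and $\|x\|_1^2/q^2\le\|\beta\|_1^2/(sq)$. In model (4),

$$\begin{aligned}\beta^{\mathsf T}\Sigma_A\beta&=(1-\varepsilon)\|Hx\|^2,\\ \beta^{\mathsf T}\Sigma_T\beta&=\|Hx\|^2+R\|Bx\|^2+(\|\beta\|^2-\|x\|^2)+n^{-2}\|\beta\|^2.\end{aligned}\tag{10}$$

*Graphs without a clique.* By (9) and (10), $h_{\lambda_0}(\beta)\le\varepsilon/8$ for every $\beta\neq0$.

*Graphs with a clique.* Let $\beta_0$ be the normalized indicator of the $s$ phenotypes attached to the $q$ views of a clique. The associated $x$ is a unit vector with $Bx=0$ and $\|Hx\|^2\ge1/2$. Hence $\beta_0^{\mathsf T}\Sigma_T\beta_0\ge1/2$ and $h(\beta_0)\ge1-\varepsilon-2n^{-2}$, while $h\le1-\varepsilon$ everywhere.

We perturb the model so that $\beta_0$ is exactly its PCH. Put

$$S=\Sigma_T^{-1/2}\Sigma_A\Sigma_T^{-1/2},\qquad b=\Sigma_T^{1/2}\beta_0/\|\Sigma_T^{1/2}\beta_0\|,$$

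$$S^*=(I-bb^{\mathsf T})S(I-bb^{\mathsf T})+(1-\varepsilon+n^{-1})bb^{\mathsf T}.$$

Since $0\preceq(1-\varepsilon)I-S\preceq I$, we have $\|((1-\varepsilon)I-S)b\|^2\le2n^{-2}$. Thus $S^*-S$ has Frobenius norm $O(1/n)$.

The perturbed model has $\Sigma_A^*=\Sigma_T^{1/2}S^*\Sigma_T^{1/2}$ and $\Sigma_E^*=\Sigma_T-\Sigma_A^*$, which is positive definite for large $n$. Its total covariance is unchanged. Its PCH is $\pm\beta_0$, with heritability $1-\varepsilon+1/n$. In case (b), $\operatorname{rank}\Sigma_A^*\le r_0+1\le r$. Its criterion $h^*_\lambda$ differs from $h_\lambda$ by $O(1/n)$ uniformly.

For a Gaussian sib pair with $\mu=0$, the vectors $\Sigma_T^{-1/2}(Y_{i1}\pm Y_{i2})/\sqrt2$ are independent. Their covariance matrices are $I\pm S$ in one model and $I\pm S^*$ in the other, with all eigenvalues in $[\varepsilon/2,2]$. The Kullback–Leibler divergence is therefore $O(n^{-2})$ per family. By Pinsker's inequality, the two laws of the full sample are at total variation distance $o(1)$.

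*The reduction.* Let $\psi_\kappa(p)$ be the least probability that $h^*_{\lambda_0}(\widetilde\beta)>\varepsilon/2$, over all perturbed models arising from a graph on $p$ vertices, a clique of size $\kappa$ and a good $H$. Suppose that $\liminf_p\psi_\kappa(p)>0$ for every $\kappa\ge3$.

Given a graph, draw $H$ once and run the procedure on $p$ independent samples from (4). This requires no knowledge of a clique. Each coordinate has a bounded density, so the rounded data can be simulated in polynomial time up to total variation $o(1)$. Report a clique if some output has $h_{\lambda_0}>\varepsilon/4$. This test can be made exactly, as the matrices in (4) are rational.

If $H$ is good and there is no clique, we never report one. If $H$ is good and there is a clique, each run succeeds with probability at least $\psi_\kappa(p)-o(1)$, so we report one with probability tending to one.

For large $p$ we have $d\le p^5$ in case (a) and $d\le p^{4+1/\alpha}$ in case (b). The running time is thus $O(p^c)$ with $c$ independent of $\kappa$, contradicting Hypothesis C.

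Hence for some $\kappa$ there is a sequence of perturbed models, with $s\to\infty$, along which $h^*_{\lambda_0}(\widetilde\beta)\le\varepsilon/2$ with probability tending to one. Choose $K$ so that $K/\Lambda\ge36\lambda_0$ and $d\le s^K$. This proves (i).

For (ii), combine (8) and (10) to obtain

$$\|\beta\|^2\le18\,\beta^{\mathsf T}\Sigma_T\beta+18\|\beta\|_1^2/(sq).$$

Suppose $\beta$ has at most $L=1/(36\lambda_0)\le sq/36$ nonzero entries. Then $\|\beta\|_1^2\le L\|\beta\|^2\le36L\,\beta^{\mathsf T}\Sigma_T\beta$, so its heritability is at most $2h^*_{\lambda_0}(\beta)$. Since $\Lambda/K\le L$, (ii) follows. ∎

### 5.3 Proof of Theorem 2

By passing to subsequences we may assume $h_{\max}\to h_*$. If $h_*=0$, all claims follow from (2). Suppose $h_*>0$. We work on the event $\Delta\le h_{\max}\lambda/4$, whose probability tends to one. Constants $C$ may depend on $h_*$, $V$ and $\delta$. On this event,

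$$\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda\|\beta\|_1^2\ge\beta^{\mathsf T}\Sigma_T\beta\ge\beta^{\mathsf T}\Sigma_A\beta\qquad\text{for all }\beta.$$

*The relaxation.* Let $\eta$ be the optimal value in Step 1. Every feasible $X$ satisfies

$$\langle\widehat\Sigma_A,X\rangle\le h_{\max}\langle\widehat\Sigma_T,X\rangle+2\Delta\|X\|_1\le h_{\max}-h_{\max}\lambda\|X\|_1/2.$$

A multiple of $\beta_0\beta_0^{\mathsf T}$ is feasible with value $h_{n,\lambda}(\beta_0)$, which gives

$$h_{\max}-2\lambda s/\delta\le\eta\le h_{\max}.\tag{11}$$

The computed $X$ therefore has $\|X\|_1\le Cs$. For large $n$, the number $\gamma=\langle\Sigma_A,X\rangle$ lies in $[h_*/2,1]$. By the Cauchy–Schwarz inequality,

$$\gamma\le\langle\Sigma_T,X\rangle\le\sqrt V\sum_j(x_j^{\mathsf T}\Sigma_Tx_j)^{1/2}\le\sqrt V\,\sigma.\tag{12}$$

By homogeneity, $\langle\eta\widehat\Sigma_T-\widehat\Sigma_A,X'\rangle+\eta\lambda\|X'\|_1\ge0$ for all $X'\succeq0$. Apply the minimax theorem over such $X'$ of trace one and symmetric $U$ with $\|U\|_\infty\le1$. It yields a $U$ for which

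$$M=\eta(\widehat\Sigma_T+\lambda U)-\widehat\Sigma_A\succeq0.$$

We have $\langle M,X\rangle\le\eta-\langle\widehat\Sigma_A,X\rangle\le\lambda/d$, and hence $XMX\preceq(\lambda/d)X$. For every $\beta$ and every $a\ge\|\beta\|_1^2$,

$$\eta(\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda a)-\beta^{\mathsf T}\widehat\Sigma_A\beta\le\beta^{\mathsf T}M\beta+2\lambda a.\tag{13}$$

*The columns.* Let $\xi=\max\{\eta-h_{n,\lambda}(\check\beta),0\}$. Applying (13) to $x_j$ gives

$$\xi\omega_j^2\le(\lambda/d)X_{jj}+2\lambda\|x_j\|_1^2.$$

Taking square roots and summing, $\sqrt\xi\,\sigma\le\sqrt{\lambda\operatorname{tr}X}+\sqrt{2\lambda}\,\|X\|_1$. Thus

$$\xi\le C\lambda s^2/\sigma^2.\tag{14}$$

In particular $\xi\le C\lambda s^2$, by (12).

*The ridge step.* Write $\Sigma_A=\Gamma^{\mathsf T}\Gamma$, where $\Gamma$ has at most $r$ rows. For the analysis only, take $\beta=X\Gamma^{\mathsf T}\zeta$ with $\zeta$ standard normal. Its $j$th entry has variance $x_j^{\mathsf T}\Sigma_Ax_j\le\omega_j^2$. Put $a=\sigma\sum_j\beta_j^2/\omega_j$, so that $a\ge\|\beta\|_1^2$ by the Cauchy–Schwarz inequality. Then

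$$\mathbb Ea\le\sigma^2,\qquad\mathbb E\,\beta^{\mathsf T}M\beta\le\lambda\gamma/d,$$

$$\mathbb E(\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda a)\ge\mathbb E\,\beta^{\mathsf T}\Sigma_A\beta=\operatorname{tr}\{(\Gamma X\Gamma^{\mathsf T})^2\}\ge\gamma^2/r.$$

Let $\eta'$ be the maximum in Step 3. Taking expectations in (13) and using (12),

$$\eta-\eta'\le C\lambda r\sigma^2.\tag{15}$$

Suppose $\sqrt r\le s$. If $\sigma^2\ge s/\sqrt r$, then (14) gives $\xi\le C\lambda s\sqrt r$. Otherwise (15) gives $\eta'\ge\eta-C\lambda s\sqrt r$, which is positive for large $n$. The ridge penalty dominates the squared $\ell_1$ penalty, so $h_{n,\lambda}(x_0)\ge\eta'$. In all cases, by (11),

$$h_{n,\lambda}(\check\beta)\ge h_{\max}-C\lambda s\min(s,\sqrt r).$$

Together with (2) and $h_\lambda\le h\le h_{\max}$, this shows that $h_{n,\lambda}(\check\beta)$, $h_\lambda(\check\beta)$ and $h(\check\beta)$ are all $h_{\max}+o_p(1)$.

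*Sampling coordinates.* As $h_*>0$, the last conclusion implies $\lambda\|\check\beta\|_1^2=o_p(\check\beta^{\mathsf T}\Sigma_T\check\beta)$. We use Maurey's sampling argument (Pisier 1981). Draw $\lceil1/\lambda\rceil$ indices independently with probabilities $|\check\beta_j|/\|\check\beta\|_1$. Let $\bar\beta$ be the average of the corresponding vectors $\|\check\beta\|_1\operatorname{sign}(\check\beta_j)e_j$, where $e_j$ is the $j$th coordinate vector. Given the data,

$$\mathbb E(\bar\beta-\check\beta)^{\mathsf T}\Sigma_T(\bar\beta-\check\beta)\le V\lambda\|\check\beta\|_1^2.$$

Markov's inequality and $\Sigma_A\preceq\Sigma_T$ now give $h(\bar\beta)=h(\check\beta)+o_p(1)$. ∎
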